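# An elementary proof of the prediction rate in abundant linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cook, Forzani and Rothman (2013) found the convergence rate of linear predictions built from an estimated precision matrix of the predictors given the response. We give a short proof of their theorem, using one linear identity and the inequalities of Cauchy–Schwarz and Markov. The proof dispenses with one of their two conditions on the precision estimator and gives a sharper rate. It also extends their result on the Moore–Penrose inverse to conditional covariance matrices with bounded eigenvalues.

**AMS subject classifications:** Primary 62J05; secondary 62H12.

**Keywords and phrases:** Abundant regression, inverse regression, normal equations, precision matrix.

## 1. Introduction

Suppose that a scalar response $Y$ and a vector $X$ of $p$ predictors follow the normal linear model

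$$Y=\mu_Y+\beta^T(X-\mu_X)+\epsilon, \tag{1}$$

with $X\sim N_p(\mu_X,\Sigma)$ independent of $\epsilon\sim N_1(0,\sigma_\epsilon^2)$, $\Sigma>0$ and $\sigma_\epsilon^2>0$. From $n$ independent observations we wish to predict the response at a further independent draw $X_N$ of the predictors. The regression is called abundant if its population $R^2$ tends to 1 as $p$ grows.

Cook, Forzani and Rothman (2013), hereafter CFR, showed that abundance permits consistent prediction with $p>n$ and no sparsity in $\beta$. Their main result, Proposition 4.2, gives the rate when $\beta$ is estimated through a general estimator of the inverse of $\Delta=\operatorname{var}(X|Y)$. The estimator of $\beta$ is a ratio, and their proof expands its numerator and denominator separately. This calls for the variance of a quadratic form in the sample covariances, which they derive from higher moments of Wishart matrices and commutation matrix identities. The proof also draws on Lemma F.3 of Cook, Forzani and Rothman (2012).

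The closest later work that we know of is by Molstad and Rothman (2016), who extended the estimator to multivariate responses. They bounded its estimation error by perturbing each factor in its formula. Their bound increases with the size of the inverse regression slope, and so does not recover the rate of CFR under abundance. Prediction bounds for other estimators in related settings are available for partial least squares (Cook and Forzani, 2019; Castelli, Gannaz and Marteau, 2023) and for minimum norm interpolation (Bunea, Strimas-Mackey and Wegkamp, 2022). We are not aware of a second proof of the theorem of CFR.

In this article we avoid expanding the ratio. We substitute the estimator and the true coefficient vector into the same linear system and subtract. The estimation error is then bounded by three terms, each of which can be read off from the hypothesis or from the variance of a simple regression slope. Bounding an error through the residual of a positive definite system is a standard device, seen in the energy estimates of numerical analysis (Strang and Fix, 1973) and in the basic inequality for least squares (van de Geer, 2000). The inverse regression parameterization is also known (Cook, 2007; Molstad and Rothman, 2016). What we add is the choice of system, displayed in (11).

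Section 2 sets out notation and Section 3 states the results. Proofs are in the appendices and use no result from CFR.

## 2. Preliminaries

Limits are taken as $n,p\to\infty$. As in CFR, the response stays the same as predictors are added, so $\sigma_Y^2=\operatorname{var}(Y)$ is fixed. We write $\|\cdot\|$ for the Euclidean and spectral norms. With $\sigma_{XY}=\operatorname{cov}(X,Y)$, we have $\Delta=\Sigma-\sigma_{XY}\sigma_{XY}^T/\sigma_Y^2>0$. The signal rate is

$$h=\sigma_{XY}^T\Delta^{-1}\sigma_{XY}/\sigma_Y^2,$$

which we take to be positive. Since $\Sigma\Delta^{-1}\sigma_{XY}=(1+h)\sigma_{XY}$, the coefficient vector is $\beta=\Delta^{-1}\sigma_{XY}/(1+h)$.

Let $\widehat\Sigma$, $\widehat\sigma_{XY}$ and $\widehat\sigma_Y^2$ be the sample moments with divisor $n-1$. Let $\widehat\Omega$ be an estimator of $\Delta^{-1}$, which may depend on the $n$ observations in any way. The estimator of CFR is

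$$\widehat\beta=\frac{\widehat\Omega\widehat\sigma_{XY}}{1+\widehat\sigma_{XY}^T\widehat\Omega\widehat\sigma_{XY}/\widehat\sigma_Y^2}. \tag{2}$$

In all of our results its denominator is positive with probability tending to 1. The accuracy of $\widehat\Omega$ is measured by $S=\Delta^{1/2}\widehat\Omega\Delta^{1/2}-I_p$, and that of the prediction by

$$D_N=\widehat\beta^T(X_N-\bar X)-\beta^T(X_N-\mu_X).$$

We separate out the part of $D_N$ that involves the estimator:

$$D_N=R_N-\beta^T(\bar X-\mu_X),\qquad R_N=(\widehat\beta-\beta)^T(X_N-\bar X). \tag{3}$$

The term $\beta^T(\bar X-\mu_X)$ is normal with mean 0 and variance $n^{-1}\sigma_Y^2h/(1+h)$, so it is $O_p(n^{-1/2})$. Rates will be stated in terms of

$$\kappa=\{p/(nh)\}^{1/2},\qquad \tau=(1+h)^{-1/2},\qquad \kappa_0=\tau(p/n)^{1/2}.$$

These satisfy $\kappa_0\le\kappa$ and $\tau\le\min(1,h^{-1/2})$.

## 3. Prediction rates

### 3.1. General $\widehat\Omega$

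**Proposition 3.1.** *Under model (1), let $\widehat\beta$ be given by (2), and suppose that $\|S\|=O_p(\omega)$ for a sequence $\omega\to0$. Then*

$$R_N=O_p\{(\tau+\kappa_0)(\kappa_0+\omega+n^{-1/2})\}, \tag{4}$$

*and consequently*

$$D_N=O_p(\kappa^2)+O_p(\kappa h^{-1/2})+O_p(\omega)+O_p(n^{-1/2}). \tag{5}$$

Statement (5) is the conclusion of Proposition 4.2 of CFR, obtained here without their additional condition $\|\mathrm E(S^2)\|=O(\omega^2)$. No relationship among $n$, $p$ and $h$ is required. Their Corollary 4.1 follows because $\kappa h^{-1/2}\le\kappa^2$ when $p>n$, and because we may take $\omega=0$ when $\Delta$ is known.

The sharper form (4) shows that the error in $\widehat\Omega$ is multiplied by $\tau+\kappa_0$. With enough signal it has no first-order effect on $D_N$.

**Corollary 3.1.** *In the setting of Proposition 3.1, suppose that $p>n$ and that $h/p$ is bounded away from 0. Then $n^{1/2}D_N$ converges in distribution to $N_1(0,\sigma_Y^2)$.*

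For a penalized likelihood estimator with $\omega=(\log p/n)^{1/2}\to0$, Corollary 4.2 of CFR gives $D_N=O_p\{(\log p/n)^{1/2}\}$ when $h$ has order $p$. Corollary 3.1 removes the logarithm when $p>n$.

### 3.2. $\widehat\Omega\propto\widehat\Delta^-$

Let $\widehat\Delta=\widehat\Sigma-\widehat\sigma_{XY}\widehat\sigma_{XY}^T/\widehat\sigma_Y^2$, with Moore–Penrose inverse $\widehat\Delta^-$. When $p>n$, any multiple of $\widehat\Delta^-$ is singular and so has $\|S\|\ge1$. Proposition 3.1 then does not apply, but its proof does.

**Proposition 3.2.** *Under model (1), suppose that $n/p\to\rho\in(0,1)$, that $h=O(p)$, and that the eigenvalues of $\Delta$ lie in a fixed compact subset of $(0,\infty)$. Let $\widehat\beta$ be given by (2) with*

$$\widehat\Omega=\frac{p(p-n+1)}{(n-1)(n-2)}\,\widehat\Delta^-.$$

*Then $D_N=O_p(h^{-1/2})$.*

The condition $h=O(p)$ is a standing assumption in CFR. Their Proposition 4.1 is the case in which $\Delta$ is a multiple of $I_p$, where the first two moments of $\widehat\Delta^-$ are known explicitly. They expected the result to extend to bounded eigenvalues, and Proposition 3.2 confirms this.

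## 4. Discussion

The gain in (4) comes from a cancellation. An error in $\widehat\Omega$ moves the numerator and denominator of (2) together, and the two changes largely offset each other in the direction of the signal. Separate expansions lose this cancellation, while the identity (11) retains it.

Normality is not needed for Proposition 3.1. With $\beta=\Sigma^{-1}\sigma_{XY}$, the same proof works whenever $Y$ has a fixed distribution with finite fourth moment, and $X$ is an affine function of $Y$ plus an independent error with covariance matrix $\Delta>0$.

Like the results of CFR that they strengthen, our bounds hold in probability. We have not revisited the variance calculations for the forward regression estimators in their Section 3.

## Appendix A: Preliminary results

We first standardize. Replace $Y$ by $(Y-\mu_Y)/\sigma_Y$, $X$ by $\Delta^{-1/2}(X-\mu_X)$, and $\widehat\Omega$ by $I_p+S$. This preserves $h$ and $S$, multiplies both $\beta$ and $\widehat\beta$ by $\Delta^{1/2}/\sigma_Y$, and divides $D_N$ and $R_N$ by $\sigma_Y$. In the new coordinates

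$$X=\gamma Y+e,$$

where $\|\gamma\|^2=h$, and $Y\sim N_1(0,1)$ is independent of $e\sim N_p(0,I_p)$. Moreover,

$$\beta=\tau^2\gamma,\qquad \gamma^T\beta=1-\tau^2,\qquad \|\beta\|\le\tau. \tag{6}$$

Let $g=\widehat\sigma_{XY}/\widehat\sigma_Y^2$ be the least squares slope of $X$ on $Y$, and let $M=\widehat\sigma_Y^2(I_p+S)$. Then (2) reads

$$\widehat\beta=\frac{Mg}{1+g^TMg}. \tag{7}$$

The error in the slope is

$$u=g-\gamma=\frac{\sum_i(Y_i-\bar Y)e_i}{\sum_i(Y_i-\bar Y)^2}.$$

Given the responses, $u$ has mean 0 and covariance matrix $I_p/\{(n-1)\widehat\sigma_Y^2\}$. The average $\bar e$ has mean 0 and covariance matrix $I_p/n$. Since $\widehat\sigma_Y^2=1+O_p(n^{-1/2})$, Markov's inequality, applied conditionally on the responses, gives

$$\|u\|+\|\bar e\|=O_p\{(p/n)^{1/2}\},\qquad \beta^Tu=O_p(\tau n^{-1/2}). \tag{8}$$

## Appendix B: Proofs

*Proof of Proposition 3.1.* Let $\eta=\omega+n^{-1/2}$ and $c=1/2$. Then

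$$\|M-I_p\|=O_p(\eta),\qquad \Pr(g^TMg\ge c\|g\|^2)\to1. \tag{9}$$

The first statement holds because $M-I_p=(\widehat\sigma_Y^2-1)I_p+\widehat\sigma_Y^2S$. The second follows from it because $\eta\to0$.

Put $d=\widehat\beta-\beta$ and $L=\{\|d\|^2+(g^Td)^2\}^{1/2}$. Writing $X_N=\gamma Y_N+e_N$ and $\gamma=g-u$, we have

$$R_N=(d^Tg-d^Tu)(Y_N-\bar Y)-d^T\bar e+d^Te_N.$$

Here $|d^Tg|\le L$, $\|d\|\le L$ and $Y_N-\bar Y=O_p(1)$. Given the data, $d^Te_N$ has mean square $\|d\|^2\le L^2$. Hence, by (8),

$$R_N=L\cdot O_p\{1+(p/n)^{1/2}\}. \tag{10}$$

To bound $L$, apply $I_p+gg^T$ to each coefficient vector. By (7) and (6), respectively,

$$\begin{aligned}
(I_p+gg^T)\widehat\beta&=g+r,\qquad\text{where } r=\frac{(M-I_p)g}{1+g^TMg},\\
(I_p+gg^T)\beta&=g-\tau^2u+(\beta^Tu)g.
\end{aligned} \tag{11}$$

Subtracting and multiplying by $d^T$ gives $L^2=d^Tr+\tau^2d^Tu-(\beta^Tu)\,d^Tg$. Therefore, by the Cauchy–Schwarz inequality,

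$$L\le\|r\|+\tau^2\|u\|+|\beta^Tu|. \tag{12}$$

The last two terms are covered by (8). For the first, the Cauchy–Schwarz inequality for the vectors $(1,g^T)$ and $(1,\gamma^T)$ gives

$$(1+\|g\|^2)^{1/2}\ge\tau(1+\gamma^Tg)=(1+\beta^Tu)/\tau.$$

By (8), the right side exceeds $1/(2\tau)$ with probability tending to 1. Together with (9) and $c\le1$, this shows that, with probability tending to 1,

$$\|r\|\le\frac{\|M-I_p\|\,\|g\|}{c(1+\|g\|^2)}\le\frac{2\tau}{c}\|M-I_p\|.$$

Thus $\|r\|=O_p(\tau\eta)$. Since $\eta\ge n^{-1/2}$, (12) gives $L=O_p\{\tau(\kappa_0+\eta)\}$, and (10) becomes

$$R_N=O_p\{(\tau+\kappa_0)(\kappa_0+\eta)\}. \tag{13}$$

This is (4). Finally, $\kappa_0\eta\le\kappa_0^2+\eta^2$, so once $\eta\le1$,

$$(\tau+\kappa_0)(\kappa_0+\eta)\le2\kappa^2+\kappa h^{-1/2}+2\eta.$$

Statement (5) now follows from (3). □

*Proof of Corollary 3.1.* Both $\tau$ and $\kappa_0$ are $O(n^{-1/2})$, so $R_N=o_p(n^{-1/2})$ by (4). The other term in (3), multiplied by $n^{1/2}$, is normal with mean 0 and variance $\sigma_Y^2h/(1+h)\to\sigma_Y^2$. □

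*Proof of Proposition 3.2.* The derivation of (13) used nothing about $M$ beyond (9), for some $\eta\ge n^{-1/2}$ and some constant $c\in(0,1]$. It is enough to verify (9) with $\eta=1$. Indeed, $\kappa_0=O(\tau)$ here, so (13) and (3) then give $D_N=O_p(\tau+n^{-1/2})$. This is $O_p(h^{-1/2})$ because $h=O(p)=O(n)$.

Below, $\Delta$ and $\widehat\Delta$ refer to the original coordinates, and all other symbols are as in Appendix A. Let $m=n-2$. Choose an $n\times m$ matrix $Q$, depending only on the responses, with orthonormal columns orthogonal to $(1,\dots,1)^T$ and $(Y_1,\dots,Y_n)^T$. Let $Z=(e_1,\dots,e_n)Q$. Given the responses, the $p\times m$ matrix $Z$ has independent standard normal entries and is independent of $u$. Hence $Z$ is independent of $g$.

We have $(n-1)\widehat\Delta=FF^T$, where $F=\Delta^{1/2}Z$ has full column rank almost surely. The formula $(FF^T)^-=F(F^TF)^{-2}F^T$ yields

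$$M=\widehat\sigma_Y^2\,\frac{p(p-n+1)}{n-2}\,\Delta Z(Z^T\Delta Z)^{-2}Z^T\Delta. \tag{14}$$

For $m\le p$ and $t>0$, all singular values of a $p\times m$ standard normal matrix lie between $\sqrt p-\sqrt m-t$ and $\sqrt p+\sqrt m+t$ with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=(\sqrt p-\sqrt m)/2$. With probability tending to 1, the eigenvalues of $Z^TZ/p$, and hence those of $Z^T\Delta Z/p$, lie in a fixed compact subset of $(0,\infty)$. The same is true of the scalar factor in (14) divided by $p$. Consequently there are constants $c_1,c_2>0$ such that, with probability tending to 1,

$$c_1p^{-1}\Delta ZZ^T\Delta\le M\le c_2p^{-1}\Delta ZZ^T\Delta$$

in the positive semidefinite order.

The upper bound gives $\|M-I_p\|=O_p(1)$. The lower bound gives $g^TMg\ge c_1p^{-1}\|Z^T\Delta g\|^2$. Since $g$ is independent of $Z$ and almost surely nonzero, $\|Z^T\Delta g\|^2/\|\Delta g\|^2$ has a $\chi_m^2$ distribution. This ratio divided by $p$ converges in probability to $\rho>0$. As the eigenvalues of $\Delta$ are bounded away from 0, the second part of (9) holds for some $c\in(0,1]$. □
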